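# Falsifiability of Principal Fairness with Ordinal Decisions: Application to Algorithm-Assisted Bail Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision is principally fair if, among people who would respond to it in the same way, it does not depend on a protected attribute. Assessments of this criterion usually assume that the analyst observes the information on which the decision was based. We ask whether data can show that a judge is unfair without this assumption. The answer depends on how many options the judge has. For $G$ protected groups and a binary outcome that responds monotonically to an ordinal decision, principal fairness is falsifiable if and only if the decision has at most $2^{G+1}-4$ levels. With two groups, five levels remove all testable content, and we list every refuting pattern for two, three and four levels. When observed disparities are small, the exact threshold falls to $4G-4$. Above the general threshold, we give in closed form the smallest causal effect of the decision that a fair explanation requires. We also show that the same randomized experiment can be explained by an algorithm that makes a fair judge unfair and by one that makes an unfair judge fair. We illustrate the results with published counts from a trial of the pretrial Public Safety Assessment.

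## 1 Introduction

Courts, hospitals and lenders now give algorithmic advice to the people who make their decisions. Whether the resulting decisions are fair is hard to establish, because a decision changes the outcome by which it is later judged. Principal fairness (Imai and Jiang, 2023) addresses this difficulty by comparing protected groups within principal strata (Frangakis and Rubin, 2002), that is, among people with the same potential outcomes. Imai, Jiang, Greiner, Halen and Shin (2023) formulate the criterion for ordinal decisions and apply it to a randomized trial of the Public Safety Assessment (PSA). Their preliminary results suggest that the PSA widens a gender gap in bail decisions.

That analysis assumes the judge's decision is unconfounded given recorded covariates, and relaxes the assumption within a parametric model. Judges, however, hear much that is never recorded. In this paper, we ask whether there is any distribution of groups, decisions and outcomes that a fair judge with private information could not produce. This question precedes estimation. If there is no such distribution, every finding of unfairness must rest on further assumptions.

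It is known that principal fairness is not identified in general (Plecko and Bareinboim, 2023). But a hypothesis that is not identified may still be refutable. For binary decisions, Imai and Jiang (2023) express the within-stratum decision rates through the unknown sizes of the strata, and Ichino, Mealli and Viviens (2026) extend the framework to regression discontinuity designs. Kallus and Zhou (2019) bound related disparities while retaining unconfoundedness. Studies that drop unconfoundedness have concentrated on a binary decision and a single potential outcome (Arnold, Dobbie and Hull, 2022; Ben-Michael et al., 2024; Byun et al., 2024). Closest in spirit are Canay, Mogstad and Mountjoy (2020), who ask when outcome tests reveal bias in a judge's preferences. To our knowledge, the testable implications of principal fairness under arbitrary confounding have not been characterized.

We characterize them for any numbers of groups and decision levels. The main result is that principal fairness is falsifiable exactly when the number of levels is at most $2^{G+1}-4$, where $G$ is the number of groups. This is four levels for two groups, and 28 levels for the four groups formed by crossing two binary attributes. The threshold is exactly $4G-4$ for distributions near parity. It remains exponential in $G$ if a group's share may vary by any fixed factor greater than two.

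We then ask what a fair explanation must assume, and obtain a sharp lower bound on the average effect of the decision. We also show that randomizing the recommendation need not reveal the direction of its effect on fairness. Finally, we apply the bound to the published PSA counts, setting sampling error aside. A judge who is fair across genders when given the PSA requires that, for more than one arrestee in ten, the choice of bail determines whether a new violent crime occurs.

## 2 Gender Fairness in the Public Safety Assessment Experiment

### 2.1 Background

The trial of Imai et al. (2023) took place in Dane County, Wisconsin. The judge was shown the PSA in about half of the cases, selected essentially at random. Decisions were coded as a signature bond, a small cash bond or a large cash bond. One outcome was new violent criminal activity (NVCA). The judge also saw a police affidavit and sometimes heard about employment and family ties. This information was unavailable to the analysts.

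### 2.2 The Data

Table 1 collects the counts that we use. In the PSA arm, women account for 24% of signature bonds, 18% of small cash bonds and 9% of large cash bonds. Our results determine whether a gradient of this kind can rule out a fair judge.

| | No PSA: signature | No PSA: small cash | No PSA: large cash | PSA: signature | PSA: small cash | PSA: large cash |
|---|---|---|---|---|---|---|
| Women | 155 | 28 | 13 | 171 | 23 | 10 |
| Cases with NVCA | 36 | 10 | 3 | 44 | 10 | 6 |
| All cases | 705 | 132 | 106 | 705 | 130 | 113 |

Table 1: Decisions by Gender and by Outcome. The counts are computed from Table 1 of Imai et al. (2023), which does not cross gender with the outcome.

## 3 The Proposed Falsification Methodology

We first study a single arm of the experiment, which is also the setting of an observational audit. Section 3.6 combines the two arms.

### 3.1 The Setup

Let $Z\in\{0,1\}$ indicate provision of the recommendation. The decision $D\in\{0,\ldots,k\}$ has $K=k+1\ge2$ levels of increasing severity, and $Y=1$ denotes an undesirable binary outcome. The protected attribute is $A\in\{1,\ldots,G\}$ with $G\ge2$, and $X$ collects other covariates, which take finitely many values. We write $D(z)$ and $Y(z,d)$ for potential decisions and outcomes. We keep three assumptions of Imai et al. (2023) and drop unconfoundedness.

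**Assumption 1 (Randomization).** $Z$ is independent of the collection consisting of $A$, $X$ and all potential decisions and outcomes.

**Assumption 2 (Exclusion Restriction).** $Y(z,d)=Y(d)$ for all $z,d$.

**Assumption 3 (Monotonicity).** $Y(0)\ge Y(1)\ge\cdots\ge Y(k)$.

The principal stratum $R$ is the smallest $d$ with $Y(d)=0$, and $R=k+1$ if there is none. Hence $Y=\mathbf 1\{D<R\}$. We call a case *safe* if $R=0$, *risky* if $R=k+1$, and *preventable* otherwise. Imai et al. (2023) measure unfairness by
$$\Delta_r(z)=\max_{a,a',d}\big|\Pr\{D(z)\ge d\mid A=a,R=r\}-\Pr\{D(z)\ge d\mid A=a',R=r\}\big|.$$
We take the maximum over the groups present in stratum $r$, and set it to zero for an empty stratum. When the arm is fixed, we omit $z$.

A *population* is a distribution of $(A,D,R)$, and a *table* is a distribution of $(A,D,Y)$. A population is *fair* if every $\Delta_r$ is zero, or equivalently if $D$ and $A$ are independent given $R$. A table is *compatible* if some fair population produces it. Principal fairness is *falsifiable* if some table is incompatible.

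Covariates cannot help to falsify this criterion within an arm. Given a fair population for the table, we can draw $X$ from its observed distribution given $(A,D,Y)$ and reproduce all of the data in that arm.

### 3.2 Testable Implications

It is useful to describe a table by who occupies each decision–outcome *cell* $(d,y)$. Let $\mathcal P$ be the simplex of distributions on the $G$ groups. Define
$$p_{dy}=\Pr(D=d,Y=y),\qquad \beta_{dy}(a)=\Pr(A=a\mid D=d,Y=y).$$
We call $\beta_{dy}\in\mathcal P$ the *composition* of the cell. A fair judge draws representative samples from each stratum, so each cell must be a mixture of the strata that can enter it. This turns out to be the only restriction.

**Theorem 1 (Compatibility).** *A table is compatible if and only if there are $\alpha_0,\ldots,\alpha_{k+1}\in\mathcal P$ such that*
$$\beta_{d0}\in\operatorname{conv}(\alpha_0,\ldots,\alpha_d),\qquad \beta_{d1}\in\operatorname{conv}(\alpha_{d+1},\ldots,\alpha_{k+1})\tag{1}$$
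*for all cells of positive probability. The incompatible tables form an open set. For each of them, $\max_r\Delta_r$ is bounded away from zero over the populations that produce it.*

Appendix S1.2 contains the proof. The point $\alpha_r$ is the composition of stratum $r$. The magnitudes of the positive cell probabilities play no role.

For two groups, we can eliminate the unknown points. Write $s_d=\beta_{d0}(1)$ and $t_d=\beta_{d1}(1)$ for the shares of the first group.

**Theorem 2 (Two Groups).** *Let $G=2$, and let every cell have positive probability. If $K\ge5$, the table is compatible. If $K\le4$, it is incompatible if and only if one of the following patterns holds, either as written or with all of its inequalities reversed:*
$$\begin{aligned}
K=2:&\quad s_0<s_1,\quad t_0<t_1,\quad t_0<s_1;\\
K=3:&\quad s_2<s_0<s_1,\quad t_2<t_1,\quad s_2<t_1;\\
\text{or}&\quad s_0<s_1,\quad t_0<t_2<t_1,\quad t_0<s_1;\\
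K=4:&\quad s_2<s_0<s_1,\quad t_2<t_3<t_1,\quad s_2<t_1.
\end{aligned}$$

Appendix S1.3 contains the proof. Because only rankings matter, the theorem yields a finite-sample test under random sampling. Apply a one-sided Fisher exact test to each inequality, and give each pattern the largest of its $p$-values (Berger, 1982). Then multiply the smallest of these values by the number of patterns, counting reversals. The test is valid because, under fairness, every pattern contains a false inequality.

As an example, suppose that women make up 90% of signature bonds and 10% of cash bonds, whatever the outcome. With two levels, this refutes fairness. Now suppose that there are two cash levels, each with 10% women. Assign cell $(0,0)$ to $R=0$, the other cells with $Y=0$ to $R=1$, cell $(0,1)$ to $R=2$, and the remaining cells to $R=3$. The resulting judge is exactly fair.

More generally, we call a table with positive cell probabilities *one-sided* if $G=2$, $K\ge3$ and, for some labeling of the groups,
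$$s_d\le s_0\quad\text{and}\quad t_d\ge t_k\quad\text{for all }d.$$
Such a table satisfies (1) with first-group shares $s_0,0,1,t_k$ in strata $0,1,k,k+1$. Thus, with three or more levels, a share that declines with severity for both outcomes never refutes fairness, however steep the decline.

### 3.3 Multiple Protected Groups

We now state the main result. A fair population has at least as many free parameters as a table once $K\ge G-1$, so one might expect falsifiability to end near that point. It lasts exponentially longer.

**Theorem 3 (Falsifiability Threshold).** *Principal fairness is falsifiable if and only if*
$$K\le 2^{G+1}-4.$$
*When this inequality holds, some strictly positive tables are incompatible. When it fails, every strictly positive table is produced by a fair population in which all strata are nonempty and*
$$\Pr(A=a\mid R=r)\ge\tfrac12\min_{d,y}\beta_{dy}(a)\quad\text{for all }a,r.$$

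Appendix S1.4 contains the proof. Above the threshold, no valid test based on a random sample from one arm has power exceeding its level. The last statement shows that the fair explanation does not work by placing the groups in separate strata.

The threshold has a combinatorial source. As $d$ increases, each cell $(d,0)$ gives access to one new stratum. We can always choose that stratum so that its support contains no earlier support. There are $2^G-1$ nonempty sets of groups, so after that many steps the chosen strata generate all of $\mathcal P$. The cells $(d,1)$ repeat this process from the other end. A contradiction can be forced exactly when the two processes must share a stratum.

Condition (1) is an ordered relative of the nested polytope problem underlying nonnegative matrix factorization (Gillis and Glineur, 2012). This connection limits the prospects for a simple analogue of Theorem 2.

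**Proposition 1.** *Deciding whether a table is compatible is NP-hard when $G$ and $K$ are part of the input.*

Appendix S1.5 gives the reduction.

### 3.4 Bounded Disparities

The incompatible tables in the proof of Theorem 3 have cells from which some groups are nearly absent. We next ask what happens without such extremes. A strictly positive table has *disparity at most* $\Lambda$ if $\beta_{dy}(a)\le\Lambda\beta_{d'y'}(a)$ for every group and every pair of cells.

**Theorem 4 (Threshold under Bounded Disparity).**

*(a) For every $\Lambda>1$ and $K\le4G-4$, some table with disparity at most $\Lambda$ is incompatible.*

*(b) If $1<\Lambda\le1+1/(9G^{3/2})$ and $K>4G-4$, every table with disparity at most $\Lambda$ is compatible.*

*(c) For every $\Lambda>2$, there is $c_\Lambda>0$ such that, for all large $G$ and all $K\le\exp(c_\Lambda G)$, some table with disparity at most $\Lambda$ is incompatible.*

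Appendix S1.6 contains the proof. For $G=2,3,4,5$, the thresholds near parity are $4,8,12,16$, whereas the unrestricted thresholds are $4,12,28,60$. We have not determined the threshold between the ranges of $\Lambda$ in (b) and (c).

### 3.5 Sensitivity Analysis

A fair explanation may exist and yet be implausible. In the example of Section 3.2, it treats everyone who received a cash bond and did not offend as a preventable case. This suggests using the share of preventable cases as a sensitivity parameter,
$$\tau=\Pr(1\le R\le k)=\mathbb E\{Y(0)-Y(k)\}.$$
This is an ordinary average causal effect, about which other studies may be informative. Define
$$\kappa_{d0}=\min_{a:\beta_{00}(a)>0}\frac{\beta_{d0}(a)}{\beta_{00}(a)},\qquad \kappa_{d1}=\min_{a:\beta_{k1}(a)>0}\frac{\beta_{d1}(a)}{\beta_{k1}(a)}.$$
Each is the largest weight that one distribution can have in a mixture equal to another, a quantity familiar from mixture proportion estimation (Blanchard, Lee and Scott, 2010).

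**Theorem 5 (Smallest Effect Consistent with Fairness).** *Let every cell have positive probability. Every fair population producing the table satisfies*
$$\tau\ \ge\ \tau^*=\sum_{d,y}p_{dy}(1-\kappa_{dy}).$$
*If $K>2^{G+1}-4$ or the table is one-sided, some fair population attains equality.*

Appendix S1.7 contains the proof. In either of these two cases, an analyst who assumes only that $\tau\le\bar\tau$ can refute fairness if and only if $\bar\tau<\tau^*$.

### 3.6 The Effect of the Recommendation on Fairness

A second arm can add information, because both arms share the distribution of $(A,X,R)$. For instance, if every control case receives $D=0$, the size of the safe stratum in each group becomes known. The experiment also identifies
$$\frac{\Pr\{D(1)=0\mid A=a,R=0\}}{\Pr\{D(0)=0\mid A=a,R=0\}}=\frac{\Pr(D=0,Y=0\mid A=a,Z=1)}{\Pr(D=0,Y=0\mid A=a,Z=0)},$$
by the argument behind Theorem 1 of Imai et al. (2023). It therefore reveals which group's safe cases gain proportionally more from the recommendation. When effects are small, however, it may not reveal whether this opens a gap or closes one.

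**Theorem 6 (Direction of the Effect on Fairness).** *Consider a distribution of $(Z,X,A,D,Y)$ in which all groups and both arms are present, and $Z$ is independent of $(X,A)$. Suppose that $K>2^{G+1}-4$ or that the tables of both arms are one-sided. Suppose also that, for some $c>0$ and conditionally on each value of $(X,A)$,*

*(i) every cell has probability at least $c$ in both arms, and*

*(ii) the distributions of $(D,Y)$ in the two arms are within $c^3/2$ in total variation.*

*If $\beta_{00}$ differs between the arms, then two models satisfying Assumptions 1–3 reproduce the observed distribution and have, respectively,*
$$\max_r\Delta_r(0)=0<\Delta_0(1)\qquad\text{and}\qquad\max_r\Delta_r(1)=0<\Delta_0(0).$$

Appendix S1.8 contains the proof. We have not optimized the constant in (ii), and we do not claim that the Dane County data meet this condition.

## 4 Empirical Analysis

We apply the results to gender and NVCA, treating the counts in Table 1 as population quantities. Every statement below holds for all ways of crossing gender with the outcome that agree with those counts. None accounts for sampling error, which is substantial: only 33 women in the PSA arm received cash bonds.

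### 4.1 Testable Implications for Gender Fairness

Let women be the first group. In the PSA arm,
$$s_0\ge127/661,\qquad s_1\le23/120,\qquad s_2\le10/107.$$
Hence $s_1<s_0$ and $s_2<s_0$. By Theorem 2, this arm's table can be incompatible only if $t_1<t_2<t_0$. The shares $t_1$ and $t_2$ describe ten and six arrestees, respectively. Despite the visible gender gradient, a refutation from this arm would depend on the genders of those sixteen people.

### 4.2 The Effect Required by a Fair Judge

The sensitivity analysis is more informative. Appendix S2 shows that fairness with the PSA requires $\tau>0.101$, and that fairness without it requires $\tau>0.049$. By comparison, Imai et al. (2023) estimate under unconfoundedness that preventable and risky cases together make up less than 10% for NVCA.

The first bound has a direct interpretation. If the judge is fair with the PSA, then at least 24% of those given cash bonds would have committed a new violent crime under a signature bond. The rate among those actually given signature bonds is 6.2%. A fair judge must therefore be selecting for cash bonds a group almost four times as likely to commit such a crime.

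## 5 Concluding Remarks

Adding options to a judge's menu refines the principal strata, and each new stratum offers another way to explain a disparity. We have found the exact point at which these explanations account for every possible table. For a binary attribute it is five levels, far fewer than the number of bail amounts a court can set.

Beyond that point, evidence of unfairness must come from restrictions on confounding or on the strata, from an intervention that moves decisions enough, or from knowledge of how much the decision matters. Theorem 5 gives a sharp method of the last kind. It remains open how the thresholds change if a fair judge is also required to treat riskier strata more severely.

# Supplementary Appendix

## S1 Proofs of the Theorems

### S1.1 Lemmas

**Lemma S1.** *Let $N=2^G-1$. For any $x_0,\ldots,x_{N-1}\in\mathcal P$, there are $\alpha_0,\ldots,\alpha_{N-1}\in\mathcal P$ that include every vertex of $\mathcal P$ and satisfy $x_j\in\operatorname{conv}(\alpha_0,\ldots,\alpha_j)$ for all $j$.*

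*Proof.* Call a set of groups *covered* if it contains the support of a point already chosen. At step $j$, choose $\lambda_i\ge0$ to maximize $\sum_{i<j}\lambda_i$ subject to
$$v=x_j-\sum_{i<j}\lambda_i\alpha_i\ge0.$$

If $v\ne0$, let $\alpha_j$ be $v$ normalized to have total mass one. Its support was not previously covered, since otherwise some $\lambda_i$ could be increased. If $v=0$, let $\alpha_j$ be a vertex not yet chosen, whose support is again uncovered. If no such vertex remains, choose $\alpha_j$ arbitrarily. In all cases, $x_j\in\operatorname{conv}(\alpha_0,\ldots,\alpha_j)$.

Each step covers a new nonempty set until all vertices have been chosen. There are only $N$ nonempty sets, so after $N$ steps every singleton is covered. Hence every vertex has been chosen. $\square$

The next lemma is a sequential counterpart of the classical fact that a positive basis of $\mathbb R^n$ has at most $2n$ elements (Davis, 1954).

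**Lemma S2.** *Let $x_1,\ldots,x_L$, with $L\ge2n$, lie in the unit ball of an $n$-dimensional Euclidean space. There are vectors $u_1,\ldots,u_{2n}$ of norm at most $\sqrt2$ such that each $x_j$ is a nonnegative combination of $u_1,\ldots,u_{\min(j,2n)}$ with coefficients summing to at most $6n$.*

*Proof.* We subtract nonnegative multiples of the $u_i$ from the $x_j$ in $n$ rounds. Before round $\ell$, the residuals with $j\le2\ell-2$ are zero. The others lie in a subspace of dimension $n-\ell+1$ and have norm at most $(1+1/n)^{(\ell-1)/2}<2$.

Choose a unit vector $u$ in this subspace such that residual $2\ell-1$ is a nonnegative multiple of $u$. Write residual $j$ as $h_ju+y_j$ with $y_j\perp u$, and set
$$u_{2\ell-1}=u,\qquad u_{2\ell}=-u+\frac{y_{2\ell}}{2\sqrt n}.$$
Both have norm at most $\sqrt2$. Residual $2\ell$ equals the nonnegative combination $(h_{2\ell}+2\sqrt n)u_{2\ell-1}+2\sqrt n\,u_{2\ell}$. Thus residuals $2\ell-1$ and $2\ell$ can be removed entirely.

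For $j>2\ell$, subtract $h_j^+u_{2\ell-1}+h_j^-u_{2\ell}$, where $h^\pm=\max(\pm h,0)$. The new residual is $y_j-h_j^-y_{2\ell}/(2\sqrt n)$. It is orthogonal to $u$, and its norm is at most
$$\|y_j\|+|h_j|/\sqrt n\le(1+1/n)^{1/2}\,\|h_ju+y_j\|.$$
This establishes the conditions for the next round.

After $n$ rounds, all residuals vanish. The coefficients of any $x_j$ total at most $2$ per round, plus $4\sqrt n$ in at most one round. Their sum is at most $2n+4\sqrt n\le6n$. $\square$

The last lemma is a special case of Artstein (1983). Its inequalities are the monotone response bounds of Manski (1997).

**Lemma S3.** *A distribution of $(D,Y)$ and a distribution of $R$ have a coupling with $Y=\mathbf 1\{D<R\}$ if, for $j=0,\ldots,k$,*
$$\Pr(Y=0,D\le j)\le\Pr(R\le j),\qquad\Pr(Y=1,D\ge j)\le\Pr(R>j).\tag{S1}$$

*Proof.* By the weighted form of Hall's theorem, it suffices that each set of cells has probability at most that of the strata that can enter at least one of its cells. Given a set of cells, let $j$ be the largest $d$ for which it contains $(d,0)$, and $j'$ the smallest $d$ for which it contains $(d,1)$. The relevant strata are $\{R\le j\}\cup\{R>j'\}$, with a term omitted if its index does not exist. If the two terms overlap, their union contains every stratum. Otherwise, add the corresponding inequalities in (S1). $\square$

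### S1.2 Proof of Theorem 1

Given a fair population, let $\alpha_r$ be the distribution of $A$ given $R=r$, chosen arbitrarily for empty strata. Fairness gives
$$\beta_{dy}=\sum_r\Pr(R=r\mid D=d,Y=y)\,\alpha_r.$$
Since $Y=\mathbf 1\{D<R\}$, this implies (1).

Conversely, suppose that (1) holds with weights $w_{dy}(r)$. Define
$$\Pr(A=a,D=d,R=r)=p_{dy}\,w_{dy}(r)\,\alpha_r(a),\qquad y=\mathbf 1\{d<r\}.\tag{S2}$$
This population produces the table. For fixed $r$, it factorizes in $a$ and $d$, so it is fair.

For the remaining statements, define
$$F=\max_{a,d,r}\big|\Pr(A=a,D=d,R=r)\Pr(R=r)-\Pr(A=a,R=r)\Pr(D=d,R=r)\big|.$$
This function is continuous, vanishes exactly on fair populations, and satisfies $F\le2\max_r\Delta_r$. The fair populations therefore form a compact set, and so do the compatible tables. The populations producing a given incompatible table also form a compact set, on which $F$ has a positive minimum. $\square$

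### S1.3 Proof of Theorem 2

Identify each $\alpha_r$ with its first-group share in $[0,1]$. Condition (1) forces $\alpha_0=s_0$ and $\alpha_{k+1}=t_k$. If $s_d>s_0$, cell $(d,0)$ requires exactly that one of $\alpha_1,\ldots,\alpha_d$ be at least $s_d$. If $s_d<s_0$, it requires that one be at most $s_d$. If $s_d=s_0$, it imposes nothing. The same holds for cell $(d,1)$, with reference value $t_k$ and points $\alpha_{d+1},\ldots,\alpha_k$. Exchanging the groups reverses all inequalities.

*Two levels.* There is one free value, $\alpha_1$. It fails to exist exactly when one cell imposes a lower bound and the other imposes a smaller upper bound. This is the stated pattern or its reversal.

*Three levels.* Cell $(1,0)$ constrains $\alpha_1$, and cell $(1,1)$ constrains $\alpha_2$. If $(s_1-s_0)(t_1-t_2)\le0$, we can satisfy both with $\{\alpha_1,\alpha_2\}=\{0,1\}$, which also satisfies the other cells.

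Otherwise, assume by symmetry that $s_1>s_0$ and $t_1>t_2$. Then $\alpha_1\ge s_1$ and $\alpha_2\ge t_1$. The widest possible interval between these two values is $[\min(s_1,t_1),1]$, and it is attainable. Cells $(2,0)$ and $(0,1)$ can each use both values. The first fails exactly when $s_2<\min(s_0,s_1,t_1)$, and the second exactly when $t_0<\min(t_2,s_1,t_1)$. These are the two stated patterns.

*Four levels.* Cell $(1,0)$ constrains $\alpha_1$, and cell $(2,1)$ constrains $\alpha_3$. If $(s_1-s_0)(t_2-t_3)\ge0$, then $(\alpha_1,\alpha_2,\alpha_3)=(1,0,1)$ or $(0,1,0)$ satisfies every cell.

Otherwise, assume by symmetry that $s_1>s_0$ and $t_2<t_3$, so that $\alpha_1>s_0$ and $\alpha_3<t_3$. It is then necessary that $\alpha_2\le s_2$ if $s_2<s_0$, and that $\alpha_2\ge t_1$ if $t_1>t_3$. With $\alpha_1=1$ and $\alpha_3=0$, these conditions are also sufficient. They conflict exactly in the stated pattern.

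*Five or more levels.* Choose $\{\alpha_1,\alpha_2\}=\{0,1\}$, ordered to satisfy cell $(1,0)$. Choose $\{\alpha_{k-1},\alpha_k\}=\{0,1\}$, ordered to satisfy cell $(k-1,1)$. The four indices are distinct because $k\ge4$. Every other constrained cell can use both $0$ and $1$. $\square$

### S1.4 Proof of Theorem 3

Let $N=2^G-1$, so that the threshold is $2N-2$.

*Above the threshold.* Suppose $K\ge2N-1$, and give empty cells arbitrary compositions. Apply Lemma S1 to $\beta_{00},\ldots,\beta_{N-1,0}$ to obtain $\alpha_0,\ldots,\alpha_{N-1}$. Apply it again to $\beta_{k1},\beta_{k-1,1},\ldots,\beta_{k-N+1,1}$ to obtain $\alpha_{k+1},\alpha_k,\ldots,\alpha_{k-N+2}$. The two sets of indices are disjoint because $k-N+2\ge N$. Choose any remaining points arbitrarily.

The listed cells satisfy (1) by construction. Every other cell can use all vertices of $\mathcal P$. The table is therefore compatible.

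For a strictly positive table, carry out this construction in the smaller simplex
$$\mathcal P'=\{x\in\mathcal P:\ x(a)\ge\tfrac12\min_{d,y}\beta_{dy}(a)\text{ for all }a\}.$$
It is an affine copy of $\mathcal P$ and has every $\beta_{dy}$ in its relative interior. Since $\operatorname{conv}(\alpha_0,\ldots,\alpha_k)=\mathcal P'$, the interior point $\beta_{k0}$ has a representation with positive weight on each of these points. Likewise, $\beta_{01}$ has one with positive weight on each of $\alpha_1,\ldots,\alpha_{k+1}$. All strata in (S2) are then nonempty.

*At or below the threshold.* Suppose $2\le K\le2N-2$, and write $K=\ell+m$ with $1\le\ell,m\le N-1$. Let $U(B)$ be the uniform distribution on a set $B$ of groups. List the nonempty sets as $B_0,\ldots,B_{N-1}$ in order of nonincreasing size. Take a second such list with $B'_m\ne B_\ell$. This is possible by permuting the groups, because $B'_m$ is a nonempty proper subset.

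Give all cells positive probability, and set
$$\beta_{j0}=U(B_j)\quad(0\le j\le\ell),\qquad\beta_{k-j,1}=U(B'_j)\quad(0\le j\le m).$$
The other compositions are arbitrary.

If (1) holds, then $\alpha_j=U(B_j)$ for $j\le\ell$, by induction. Indeed, no earlier set $B_i$ is contained in $B_j$, so no earlier point can have positive weight in $U(B_j)$. The same argument from the other end gives $\alpha_{k+1-m}=U(B'_m)$. Since $k+1-m=\ell$, this is a contradiction.

Finally, the incompatible tables form an open set, so some of them are strictly positive. $\square$

### S1.5 Proof of Proposition 1

It is NP-hard to decide whether a nonnegative matrix $H$ is a product of two nonnegative matrices with a given inner dimension $r$ (Vavasis, 2009). We may assume that $H$ has no zero rows and has $m\ge r\ge1$ columns, each summing to one.

Take one group for each row, together with $m+1$ extra groups, and set $k=r+m-1$. Let $\beta_{r0},\ldots,\beta_{k0}$ be the columns of $H$, padded with zeros. Let $\beta_{r-1,1},\ldots,\beta_{k1}$ be the point masses on the extra groups. Give these cells equal probability and leave the others empty.

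Condition (1) places $m+1$ distinct vertices in the convex hull of the $m+1$ points $\alpha_r,\ldots,\alpha_{k+1}$. These points must be those vertices, so they cannot contribute to any column of $H$. All columns therefore lie in $\operatorname{conv}(\alpha_0,\ldots,\alpha_{r-1})$, which gives the required factorization. Conversely, a normalized factorization supplies $\alpha_0,\ldots,\alpha_{r-1}$, and we can set $\alpha_{d+1}=\beta_{d1}$ for $d\ge r-1$. $\square$

### S1.6 Proof of Theorem 4

In parts (a) and (b), let $n=G-1$, and let $V$ be the $n$-dimensional space of vectors whose entries sum to zero.

*Part (a).* Let $\mu$ be uniform on the groups, and let $e_1,\ldots,e_n$ be a basis of $V$ with small entries. Define
$$x_0=\mu,\qquad x_{2i-1}=\mu+e_i,\qquad x_{2i}=\mu-e_i.$$
The *type* of a nonzero vector in $V$ is the position and sign of its last nonzero coordinate in this basis.

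Suppose that $x_j\in\operatorname{conv}(\alpha_0,\ldots,\alpha_j)$ for $0\le j\le\ell$. Then $\alpha_0=\mu$. We claim that $\alpha_j-\mu$ has the type of $x_j-\mu$ for $1\le j\le\ell$. Put $i=\lceil j/2\rceil$. By induction, the earlier differences $\alpha_{j'}-\mu$ vanish beyond coordinate $i$. Their $i$th coordinates are zero or opposite in sign to that of $x_j-\mu$. Thus $\alpha_j$ has positive weight in $x_j$, and the claim follows.

Write $K=\ell+m$ with $1\le\ell,m\le2n$. Choose $\sigma\in\{-1,1\}$ so that $x_\ell-\mu$ and $\sigma(x_m-\mu)$ have different types. Give all cells positive probability, and set
$$\beta_{j0}=x_j\quad(0\le j\le\ell),\qquad\beta_{k-j,1}=\mu+\sigma(x_j-\mu)\quad(0\le j\le m).$$
Let the other compositions equal $\mu$. For a small enough basis, the disparity is at most $\Lambda$. Applying the claim from both ends gives $\alpha_\ell-\mu$ two different types, so (1) fails.

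*Part (b).* Equip $V$ with the Euclidean norm $\|x\|^2=\sum_a\{x(a)/\beta_{00}(a)\}^2$. Then $\beta_{00}+x\in\mathcal P$ whenever $\|x\|\le1$. The disparity bound gives $\|\beta_{d0}-\beta_{00}\|\le\delta$, where $\delta=\sqrt G(\Lambda-1)$.

Apply Lemma S2 to $(\beta_{d0}-\beta_{00})/\delta$ for $d=1,\ldots,k$, and set
$$\alpha_0=\beta_{00},\qquad\alpha_i=\beta_{00}+6n\delta u_i\quad(1\le i\le2n).$$
These points belong to $\mathcal P$ because $6\sqrt2\,n\delta\le1$. Divide the coefficients from the lemma by $6n$ and put the remaining weight on $\alpha_0$. This verifies (1) for every cell $(d,0)$.

The same construction, centered at $\beta_{k1}$, handles every cell $(d,1)$ using $\alpha_{k+1},\ldots,\alpha_{k+1-2n}$. The two sets of indices are disjoint because $K>4n$.

*Part (c).* Choose $\gamma\in(1/\Lambda,1/2)$ and an integer $M\ge2$ such that $h=(M-\gamma)/(M-1)\le\Lambda\gamma$. Note that $1<h<2$. Define
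$$\eta=\tfrac12-\gamma,\qquad\omega=\frac{\gamma}{1-\eta}<\tfrac12,\qquad\theta=(1-2\omega)\eta.$$
These constants depend only on $\Lambda$.

Form $n=\lfloor G/M\rfloor$ disjoint blocks of $M$ groups. For $j=0,\ldots,k$, form a set $T_j$ by selecting one group uniformly from each block, with all selections independent. Let $x_j$ assign mass $\gamma/G$ to each selected group, $h/G$ to each other group in a block, and $1/G$ to each leftover group. Then $x_j\in\mathcal P$. Define
$$f_j(x)=\frac Gn\sum_{a\in T_j}x(a),$$
so that $f_j(x_j)=\gamma$.

For $i\ne j$, the quantity $f_i(x_j)=f_j(x_i)$ is an average of $n$ independent variables in $[0,2]$ with mean one. By Hoeffding's inequality, it differs from one by more than $\theta$ with probability at most $2\exp(-n\theta^2/2)$. There are fewer than $K^2/2$ pairs. Hence, if $K\le\exp(n\theta^2/4)$, some selection satisfies
$$|f_i(x_j)-1|\le\theta\quad\text{for all }i\ne j.$$
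Fix such a selection. Give all cells positive probability, and set $\beta_{d0}=\beta_{d1}=x_d$. The disparity is at most $h/\gamma\le\Lambda$.

Suppose that (1) holds. We show by induction on $j$ that $|f_i(\alpha_j)-1|\le\eta$ for all $i>j$. This is true for $\alpha_0=x_0$. For $j\ge1$, write $x_j=(1-w)\alpha_j+wv$ with $v\in\operatorname{conv}(\alpha_0,\ldots,\alpha_{j-1})$. Applying $f_j$ gives $\gamma\ge w(1-\eta)$, so $w\le\omega$. For $i>j$, it follows that
$$|f_i(\alpha_j)-1|\le\frac{\theta+w\eta}{1-w}\le\frac{\theta+\omega\eta}{1-\omega}=\eta.$$

In the decomposition for $j=k$, we have $f_k(v)\ge1-\eta>\gamma=f_k(x_k)$. Thus $f_k(\alpha_k)\le\gamma$. Cell $(k,1)$ forces $\alpha_{k+1}=x_k$, and cell $(k-1,1)$ then requires $f_k(x_{k-1})\le\gamma$. This contradicts $f_k(x_{k-1})\ge1-\theta>\gamma$. The result follows with $c_\Lambda=\theta^2/(8M)$ and $G\ge M$. $\square$

### S1.7 Proof of Theorem 5

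In a fair population, the safe cases in every cell have composition $\beta_{00}$. Therefore
$$\Pr(R=0\mid D=d,Y=0)\,\beta_{00}(a)\le\beta_{d0}(a)\quad\text{for all }a.$$
Safe cases thus make up at most a fraction $\kappa_{d0}$ of cell $(d,0)$. Likewise, risky cases make up at most a fraction $\kappa_{d1}$ of cell $(d,1)$. All other cases are preventable, which gives $\tau\ge\tau^*$.

For attainment, define $\widetilde\beta_{dy}\in\mathcal P$ by
$$\beta_{d0}=\kappa_{d0}\beta_{00}+(1-\kappa_{d0})\widetilde\beta_{d0},\qquad\beta_{d1}=\kappa_{d1}\beta_{k1}+(1-\kappa_{d1})\widetilde\beta_{d1},$$
taking $\widetilde\beta_{dy}=\beta_{dy}$ when $\kappa_{dy}=1$. If the original table is one-sided, so is the table with these new compositions. Under either hypothesis, the new table is therefore compatible.

Its points in (1) necessarily satisfy $\alpha_0=\beta_{00}$ and $\alpha_{k+1}=\beta_{k1}$. Substituting its representations into the display gives weights for the original table with $w_{d0}(0)\ge\kappa_{d0}$ and $w_{d1}(k+1)\ge\kappa_{d1}$. The fair population (S2) has $\tau\le\tau^*$, and equality follows. $\square$

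### S1.8 Proof of Theorem 6

Fix an arm $z$. We construct a model that is fair in this arm and unfair among safe cases in the other.

*The fair arm.* Write $b_{dy}=p_{dy}\beta_{dy}$ for the table of arm $z$. Condition (i) implies $c\le b_{dy}(a)/b_{d'y'}(a)\le1/c$. Hence the vectors
$$b_{k0}-\tfrac c2\,b_{00}\qquad\text{and}\qquad b_{01}-\tfrac c2\,b_{k1}$$
are strictly positive. Choose $\varepsilon>0$ so that their normalizations, and all the $\beta_{dy}$, lie in the relative interior of $\mathcal P_\varepsilon=\{x\in\mathcal P:x(a)\ge\varepsilon\text{ for all }a\}$.

There is a solution of (1) in which $\alpha_1,\ldots,\alpha_k$ include every vertex of $\mathcal P_\varepsilon$. Above the threshold, use the construction of Appendix S1.4 in $\mathcal P_\varepsilon$, noting that $\alpha_0=\beta_{00}$ is not a vertex. For a one-sided table, give $\alpha_1$ and $\alpha_k$ first-group shares $\varepsilon$ and $1-\varepsilon$.

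In cell $(k,0)$, assign the mass $(c/2)b_{00}$ to stratum $0$, and represent the remainder using these vertices. In cell $(0,1)$, assign $(c/2)b_{k1}$ to stratum $k+1$ and do the same. Use any weights from (1) for the other cells. In the resulting fair population (S2), both
$$\Pr(R=0\mid D=k,Y=0,A=a)\qquad\text{and}\qquad\Pr(R=k+1\mid D=0,Y=1,A=a)$$
lie in $[c^2/2,1/2]$.

Adjoin $X$ with its observed distribution given $(A,D,Y)$, conditionally independent of $R$. Given any value of $(X,A)$, each of the following events then has probability at least $c^3/2$:
$$\begin{aligned}
E_1&=\{D=k,\ R=0\},&E_2&=\{D=0,\ 1\le R\le k\},\\
E_3&=\{D=0,\ R=k+1\},&E_4&=\{D=k,\ 1\le R\le k\}.
\end{aligned}$$

*The other arm.* In the population just constructed, $\{Y=0,D\le j\}\subseteq\{R\le j\}$. The difference between these events contains $E_1$ if $j<k$, and $E_2$ if $j=k$. Similarly, $\{Y=1,D\ge j\}\subseteq\{R>j\}$, and the difference contains $E_3$ if $j>0$, and $E_4$ if $j=0$. Thus, given $(X,A)$, every inequality in (S1) holds with slack at least $c^3/2$.

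By (ii), these inequalities still hold when the distribution of $(D,Y)$ is replaced by that of arm $1-z$. Lemma S3 supplies a conditional distribution of $D(1-z)$ given $(X,A,R)$ that reproduces this arm. Draw $D(0)$ and $D(1)$ independently given $(X,A,R)$, set $Y(d)=\mathbf 1\{d<R\}$, and draw $Z$ independently. This model satisfies Assumptions 1–3, reproduces the observed distribution, and has $\max_r\Delta_r(z)=0$.

If $\Delta_0(1-z)$ were also zero, cell $(0,0)$ would have the composition of the safe stratum in both arms. This is excluded by hypothesis, so $\Delta_0(1-z)>0$. Taking $z=0$ and $z=1$ gives the two models. $\square$

## S2 Details of the Empirical Analysis

We apply the argument of Theorem 5 to all tables with the margins in Table 1. Latent counts may be fractional.

Suppose the PSA arm is fair. Let $s$ and $t$ be the shares of women among safe and risky cases. Let $S$ count safe cases with cash bonds. Let $Q_0\in[0,44]$ and $Q_1\in[0,10]$ count risky cases with signature and small cash bonds. All six NVCA cases with large cash bonds are risky. There are 227 cash bond cases without NVCA, so the number of preventable cases is
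$$(227-S)+(44-Q_0)+(10-Q_1)=281-(S+Q_0+Q_1).$$

The 44 NVCA cases with signature bonds include at least $(1-t)Q_0$ men. The other 661 signature bond cases, all of which are safe, therefore include at least $127+(1-t)Q_0$ women. Counting women with cash bonds as well gives
$$661s\ge127+(1-t)Q_0,\qquad sS+t(6+Q_1)\le33.$$
It follows that
$$S+Q_0+Q_1\le\frac{661\{33-t(6+Q_1)\}}{127+(1-t)Q_0}+Q_0+Q_1.$$

With the other variables fixed, the right side is monotone in $t$, convex in $Q_0$ and linear in $Q_1$. Its maximum is therefore attained at one of the eight corners of $[0,1]\times[0,44]\times[0,10]$. The largest value occurs at $(t,Q_0,Q_1)=(1,44,0)$ and is below $184.6$. More than $96.4$ of the 948 cases are preventable, so $\tau>0.101$.

Adding the six risky cases with large cash bonds, more than $102.4$ cases have $Y(0)=1$. Exactly 44 of them received signature bonds. More than $58.4$ are therefore among the 243 cash bond cases, a proportion above 24%.

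Now suppose the control arm is fair. Let $S$ count only the safe cases with large cash bonds, and let $Q_0\in[0,36]$ count risky cases with signature bonds. At least $139-(S+Q_0)$ cases are preventable. The same reasoning gives
$$S+Q_0\le\frac{669(13-3t)}{119+(1-t)Q_0}+Q_0<92.3,$$
with the maximum at $(t,Q_0)=(1,36)$. More than $46.7$ of the 943 cases are preventable, so $\tau>0.049$.
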